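# A Partition-Independent Lower Bound for Divide-and-Refine Training of Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer solver DC-SVM of Hsieh, Si and Dhillon trains an SVM on each cluster of the data, retrains on the support vectors found, and ends with a solve on the whole data. We ask whether better clusters could make this last solve unnecessary. We study the iteration that repeats the divide and refine steps and feeds the current support vectors back to every cluster. Each round may use a new partition, chosen with full knowledge of the optimum.

For every fixed $k\ge 9$, we construct problems with $n$ points on which **every** sequence of balanced partitions into $k$ clusters needs $2^{\Omega(n)}$ rounds to reach the exact solution. For $k\le4$ and any positive definite kernel matrix, some sequence needs only $O(n^2)$ rounds. If the subproblem support vectors of the last $\mu\ge1$ rounds are also kept, with $\mu$ fixed, the same two statements hold for $k\ge4\mu+9$ and for $k\le4\mu$. The hard problems are high-dimensional and ill-conditioned. They exist for the linear and homogeneous cubic kernels with arbitrary labels, and for the RBF kernel with all labels equal.

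## 1 Introduction

The solution of a kernel support vector machine (SVM) is determined by its support vectors, so a cheap way to find them gives a cheaper way to train. DC-SVM (Hsieh et al., 2013) looks for them in small subproblems. It clusters the data, solves one SVM per cluster, and *refines* the result by solving an SVM on the union of the local support vectors. Its analysis points to the partition as the decisive choice. The error bound and the condition for identifying non-support vectors (their Theorems 1 and 2) both depend on the kernel values between clusters, and the algorithm re-clusters at each level using the support vectors found so far.

DC-SVM nevertheless obtains exactness from a final solve on all the data, and its top level takes more than half of the training time in the reported covtype run. A natural improvement is to omit this solve and repeat the divide and refine steps with better and better partitions. That iteration always converges. An example on which one clustering rule is slow would not rule it out, since another rule might do well.

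In this paper we bound what the *best possible* rule can achieve. We allow the iteration to keep the subproblem support vectors of the last $\mu\ge0$ rounds. For fixed $k$ and $\mu$, and partitions into $k$ clusters of equal size up to rounding, we prove two results.

- If $k\le4\max(\mu,1)$, then every problem with a positive definite kernel matrix has a sequence of partitions that reaches the exact solution in $O(n^2)$ rounds (Theorem 1). This is an existence statement.
- If $k\ge4\mu+9$, then there is a single problem, of dimension about $n$, on which every sequence of partitions needs $2^{\Omega(n)}$ rounds to do so (Theorem 2).

No run exceeds $2^n$ rounds, so the second bound is tight up to the constant in the exponent. It covers random partitions, balanced kernel kmeans, and rules that know the optimum. It also allows unequal clusters up to a stated size. Together the theorems show that, with $k$ clusters, the memory needed for a polynomial run to exist on every problem lies between $\lceil k/4\rceil-2$ and $\lceil k/4\rceil$ rounds.

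Both proofs use error-correcting codes. If even the best partitions are slow, the support vector sets along a run must be far apart, and the Plotkin bound limits their number. Conversely, we build an SVM that is forced to step through the words of a code whose distance is close to that bound.

Section 2 discusses earlier work. Section 3 defines the iteration and treats few clusters, Section 4 treats many clusters, and Section 5 concludes.

## 2 Related Work

Feeding support vectors back to the parts of a partition is the idea of the Cascade SVM (Graf et al., 2004). Graf et al. prove finite convergence, as do Lu et al. (2008) for a version on networks. For decomposition and coordinate descent methods, the rates of Hush et al. (2006) and Wang and Lin (2014) depend on the target accuracy or on the conditioning of the instance. In linear programming, Clarkson (1995) bounds the number of rounds by accumulating or reweighting violated constraints. Our memory parameter measures how long an iteration must accumulate.

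Exponential examples go back to Klee and Minty (1972). Gärtner et al. (2012) give one for the regularization path of an SVM, and De Loera et al. (2017) give one for Wolfe's minimum-norm method under a particular insertion rule. Closest in form to our result, Bach et al. (2025) prove an exponential bound for the active-set method under all pivot rules. Their method changes one constraint at a time and *maximizes* a convex function. We minimize a strictly convex function, and each subproblem may bring in a constant fraction of all the variables. We know of no published exponential bound that holds for all sequences of partitions.

Several ingredients of our construction are borrowed:

- The cube in Lemma 3, whose vertices project onto a parabola, is a variant of known deformed products (Amenta and Ziegler, 1999; Bach et al., 2025). It is written with reflections, as in Ben-Tal and Nemirovski (2001).
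- The code uses the recursion of Spielman (1996), the distance amplification of Alon et al. (1992), and the long code (Bellare et al., 1998). Its parities are relaxed as in Feldman et al. (2005).
- Gadgets whose partial progress is repeatedly undone appear in Friedmann et al. (2011).
- The wide-kernel limit in Lemma 4 is in the spirit of Keerthi and Lin (2003).

Our contribution is the link between partition rules and codes, and a construction that no choice of sufficiently small clusters can shortcut.

## 3 Divide and Refine with few clusters

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be the data, with $y_i\in\{\pm1\}$, and let $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$. Following Hsieh et al. (2013), we use the dual problem without a bias term,

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{s.t.}\quad 0\le\alpha\le C. \tag{1}$$

We assume throughout that $Q$ is positive definite. For a *working set* $T\subseteq[n]$, problem (1) with $\alpha_i=0$ outside $T$ has a unique solution. Write $\mathrm{opt}(T)$ for its value and $\mathrm{SV}(T)$ for its support, and put $S^*=\mathrm{SV}([n])$.

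> **Algorithm 1: Divide and Refine with memory $\mu$**
>
> Set $S_t=\bar S_t=\emptyset$ for $t\le0$. For $t=1,2,\dots$, until $S_t=S^*$:
>
> 1. Form the feedback set $F_t=S_{t-1}\cup\bar S_{t-1}\cup\dots\cup\bar S_{t-\mu}$. For $\mu=0$ this is $S_{t-1}$.
> 2. Choose a partition $V_1,\dots,V_k$ of $[n]$.
> 3. *Divide:* compute $\bar S_t=\bigcup_c\mathrm{SV}(F_t\cup V_c)$.
> 4. *Refine:* compute $S_t=\mathrm{SV}(\bar S_t)$.

The first round is single-level DC-SVM up to its refine step. We also allow step 4 to be done in stages, as in the Cascade SVM. The subproblems of step 3 are then the *leaves* of a rooted tree. The working set of an inner node is the union of its children's support vector sets, and $S_t$ is the support vector set of the root. Our proofs apply to any such tree.

The function $\mathrm{opt}$ is nonincreasing under inclusion, and $\mathrm{opt}(\mathrm{SV}(T))=\mathrm{opt}(T)$. Hence $\mathrm{opt}(S_t)$ is at most the value of any leaf in round $t$. The optimality conditions of (1) also give

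$$\mathrm{opt}(T')<\mathrm{opt}(T)\ \Longrightarrow\ \mathrm{opt}(T\cup\{i\})<\mathrm{opt}(T)\ \text{ for some } i\in T'\setminus T. \tag{2}$$

Every point lies in some cluster, so $\mathrm{opt}(S_t)$ decreases strictly until $S_t=S^*$. A run therefore has at most $2^n$ rounds.

**Reaching a nearby set.** Call a partition *balanced* if its cluster sizes differ by at most one. Put $s=\lceil n/k\rceil$ and $\mu'=\max(\mu,1)$.

**Lemma 1.** *If $|T\setminus S_t|\le\mu's$, then some choice of balanced partitions reaches a value at most $\mathrm{opt}(T)$ within $\mu'$ further rounds.*

*Proof.* In a round with feedback set $F$, choose $R\subseteq T\setminus F$ with $|R|\le s$ to minimize $\mathrm{opt}(F\cup R)$. Among the minimizers take one of least size, so that $R\subseteq\mathrm{SV}(F\cup R)$.

If $\mathrm{opt}(F\cup R)\le\mathrm{opt}(T)$, put $R$ inside one cluster, and we are done. Otherwise (2) forces $|R|=s$. Make $R$ a cluster. Then $s$ points of $T\setminus F$ become support vectors of a leaf.

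Suppose the second case occurs in each of the first $\mu'-1$ rounds. The next feedback set contains $S_t$ and all the sets $R$ chosen so far. It misses at most $s$ points of $T$, so the first case occurs. ∎

A best run can thus be long only if its support vector sets are far apart. This lets us apply the argument of Plotkin (1960).

**Theorem 1.** *Let $Q$ be positive definite and $k\le\min(n,4\mu')$. Some sequence of balanced partitions into $k$ clusters makes Algorithm 1 stop within $\mu'(n+1)(n+2)$ rounds. If $k<4\mu'$, it also stops within $2\mu'(4k+1)(2k+1)$ rounds.*

*Proof.* Group the rounds into phases of $\mu'$ rounds. In each phase choose the partitions that minimize the value at the end of the phase. Let $A_j$ be the set $S_t$ after phase $j$, with $A_0=\emptyset$, and let $A_p$ be the first one equal to $S^*$.

For $j+2\le j'\le p$ we have $\mathrm{opt}(A_{j'})<\mathrm{opt}(A_{j+1})$. Lemma 1 and the choice of phase $j+1$ therefore give

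$$|A_{j'}\setminus A_j|\ge\mu's+1.$$

Put $\Delta=4\mu's+4-n\ge4$. There are more than $p/2$ sets $A_j$ with $j$ even. Sort them into at most $1+4n/\Delta$ classes, within which the cardinalities differ by at most $\Delta/4$. Let $a_j\in\{\pm1\}^n$ be the signed indicator of $A_j$. For $j<j'$ in one class,

$$\langle a_j,a_{j'}\rangle=n-4|A_{j'}\setminus A_j|+2(|A_{j'}|-|A_j|)\le-\Delta/2.$$

A class with $\ell$ members satisfies $0\le\|\sum a_j\|^2\le\ell n-\ell(\ell-1)\Delta/2$, so $\ell\le1+2n/\Delta$. Hence

$$p\le2(1+4n/\Delta)(1+2n/\Delta).$$

The first bound follows from $\Delta\ge4$. If $k<4\mu'$, then $\Delta\ge n/k$, which gives the second. ∎

## 4 Divide and Refine with many clusters

We now construct the hard problem. It consists of $q$ counters driven by one clock, and its objective rewards advancing the clock. The counters change value in turn, and each value is represented by a codeword of support vectors.

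To leave its current value for any later one, a counter needs new support vectors amounting to almost a quarter of its points. A small cluster can therefore move the clock past only some of the counters. It may load those counters with the support vectors of the optimum. However, the other subproblems then collect the points of the next codeword, and the refine step prefers them. The loaded points are discarded before the counter's next turn.

We first build one counter as a polytope, then show how to realize polytopes in an SVM, and finally couple the counters.

**A code that tolerates fractional inputs.** A *relaxed XOR* with inputs $a,b\in[0,1]$ and output $c$ is the linear system

$$|a-b|\le c\le\min(a+b,\,2-a-b).$$

It forces $c=a$ if $b=0$ and $c=1-a$ if $b=1$, and it is symmetric in $a$ and $b$. An *assignment* to a circuit of relaxed XORs is a choice of wire values that satisfies all these systems. Boolean inputs have a unique assignment, which is Boolean.

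**Lemma 2.** *There is an absolute constant $\delta>0$ with the following property. For each power of two $m$ there is a circuit of $O(m)$ relaxed XORs, with $m$ inputs and $4m$ outputs, such that an assignment with Boolean inputs and an assignment with any other inputs in $[0,1]^m$ differ in at least $\delta m$ outputs.*

*Proof.* We first need, for each $m'\ge1$, a bipartite graph with $2m'$ left and $m'$ right vertices. Let each left vertex choose 16 neighbors independently and uniformly. A given left set of size $a$ has fewer than $12a$ neighbors with probability at most $2^{16a}(16a/m')^{4a}$, and there are at most $(6m'/a)^a$ such sets. For a small absolute $\delta$, the union bound over $1\le a\le2\delta m'$ is less than one. So there is a graph in which every left set of size $a\le2\delta m'$ has at least $12a$ neighbors. At least $8a$ of these are adjacent to exactly one vertex of the set.

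Let the circuit $X_{m'}$ compute, for each right vertex, the parity of its neighbors by a chain of relaxed XORs. Compare a Boolean assignment with another assignment. If exactly one input of a chain differs, then its output differs. Thus $a\le2\delta m'$ differing inputs of $X_{m'}$ give at least $8a$ differing outputs.

Define $\mathrm{Enc}_1(b)=(b,b,b,b)$, and for $m\ge2$ define

$$\mathrm{Enc}_m(b)=(b,\ z,\ X_m(z)),\qquad z=\mathrm{Enc}_{m/2}(X_{m/2}(b)).$$

This circuit has size $O(m)$ and $4m$ outputs. We prove the distance bound by induction. If $b$ differs in at least $\delta m$ places, we are done. Otherwise $X_{m/2}(b)$ differs, so $z$ differs in at least $\delta m/2$ places. Then either $z$ or $X_m(z)$ differs in at least $\delta m$ places. ∎

**The counter.** Fix $\theta\in(0,1/2)$ and put $I_j=[j+\theta,\,j+1-\theta]$. In the next lemma, $\chi$ is the position of the counter, $\psi$ is a cost, and $G_j$ is the codeword for the value $j$. When we count the inequalities describing a polytope, linear equations are free.

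**Lemma 3.** *Let $\epsilon\in(0,1)$ and let $m$ be a power of two. There is a polytope $P$ described by $O_\epsilon(m)$ inequalities, with affine functions $\chi,\psi$ and $N=O_\epsilon(m)$ nonnegative affine functions $g_1,\dots,g_N$. For $-1\le j<2^m$ there are sets $P_j\subseteq P$ and $G_j\subseteq[N]$, with $G_{-1}=\emptyset$, such that:*

*(a) $\chi(P_j)=I_j$, and at each point of $P_j$ we have $g_\nu>0$ exactly for $\nu\in G_j$.*

*(b) For some $c_0>0$, whenever $u\in P$, $u'\in P_j$ and $\chi(u)=\chi(u')$,*
$$\psi(u)\ge\psi(u')+c_0\sum_{\nu\notin G_j}g_\nu(u).$$

*(c) If $u\in P$ lies in no $P_j$ and $g_\nu(u)=0$, then some $u'\in P$ has $\psi(u')<\psi(u)$ and agrees with $u$ in $\chi$ and in every $g_{\nu'}$ with $\nu'\ne\nu$.*

*(d) If $\chi(u)>j+1-\theta$, then $g_\nu(u)>0$ for at least $(1-\epsilon)N/4$ indices $\nu\notin G_j$.*

*Proof. Step 1: a cube.* Consider the points $(\chi_0,\dots,\chi_m)$ with $\theta\le\chi_0\le1-\theta$ and

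$$\sigma_i:=\chi_i-\chi_{i-1}\ge0,\qquad\sigma_i':=2^i-\chi_{i-1}-\chi_i\ge0\qquad(1\le i\le m).$$

Put $\chi=\chi_m$. By induction $\theta\le\chi_i\le2^i-\theta$, so $2\theta\le\sigma_i+\sigma_i'\le2^i$.

Setting one of $\sigma_i,\sigma_i'$ to zero for each $i$ defines a segment. At level $i$, the choice either keeps the range $I_j$ of the previous coordinate or reflects it to $I_{2^i-1-j}$. The segments can therefore be named $E_0,\dots,E_{2^m-1}$ so that $\chi(E_j)=I_j$. Their endpoints are all the vertices of the cube, because a vertex makes exactly one inequality of each pair tight.

Since $\sigma_i\sigma_i'=2^i\sigma_i-\chi_i^2+\chi_{i-1}^2$, the affine function

$$\psi_0=\chi_0-\theta(1-\theta)+\sum_{i=1}^m2^i\sigma_i$$

equals $\chi^2$ at every vertex.

*Step 2: codewords.* Add variables $b_1,\dots,b_m$ with

$$2\theta b_i\le\sigma_i\le2^ib_i,\qquad2\theta(1-b_i)\le\sigma_i'\le2^i(1-b_i).$$

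These constraints imply $b\in[0,1]^m$. Over $E_j$ they have a unique solution $b^{(j)}$, which is Boolean. Conversely, $b=b^{(j)}$ forces the point of the cube into $E_j$, and every Boolean vector is some $b^{(j)}$. Attach the circuit of Lemma 2 to the inputs $b$.

Choose a list of $4m$ tuples, each consisting of $\ell$ output positions, such that every set of at least $\delta m$ positions meets at least a fraction $1-\epsilon$ of the tuples. Random tuples fail with probability at most $2^{8m}(1-\delta/4)^{4\epsilon m\ell}$, so some $\ell=\ell(\epsilon)$ suffices.

For each tuple $Y$, add a probability vector $\pi_Y$ on $\{0,1\}^\ell$ whose mean equals the vector of outputs in $Y$. The indices $\nu$ will be the pairs $(Y,\mathcal A)$ with $\mathcal A\subseteq\{0,1\}^\ell$, so $N=4m\,2^{2^\ell}$. Over $E_j$ each $\pi_Y$ is a point mass. Let $G_j$ be the set of pairs for which $\mathcal A$ contains this point. Call the resulting polytope $P'$.

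*Step 3: a starting value.* Form a pyramid over $P'$, and then a pyramid over the result. This adds two inequalities. Extend our affine functions by prescribing their values at the two apexes. There $\chi$ takes the two endpoint values of $I_{-1}$, $\psi_0=\chi^2$, and all $b_i$ and $\pi_Y$ vanish. Let $b_0$ be the affine function that is 1 on $P'$ and 0 at both apexes.

*Step 4: a reward.* Add variables $d_0,\dots,d_m$ and $\lambda_1,\dots,\lambda_N$ with

$$0\le d_i\le\min(b_i,1-b_i),\qquad0\le\lambda_\nu\le\textstyle\sum_id_i.$$

This defines $P$. For a small $\epsilon_0>0$, put

$$g_\nu=\pi_Y(\mathcal A)+\lambda_\nu\ \text{ for }\nu=(Y,\mathcal A),\qquad\psi=\psi_0-\epsilon_0\textstyle\sum_\nu\lambda_\nu.$$

For $j\ge0$, let $P_j$ consist of the points with $b_0=1$ that lie over $E_j$. Let $P_{-1}$ consist of the points with $b_0=0$. A point belongs to some $P_j$ exactly when $b_0,\dots,b_m$ are all Boolean. In that case every $\lambda_\nu$ vanishes, which proves (a).

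For (b), let $L_j$ be the affine function of $\chi$ that agrees with $\chi^2$ at the endpoints of $I_j$. By strict convexity of the parabola, $\psi_0-L_j$ is nonnegative on $P$ and vanishes exactly on $P_j$. Take $\epsilon_0$ so small that, for every $j$, the function $\psi-L_j$ is positive at all vertices of $P$ outside $P_j$. For small $c_0$, the inequality $\psi-L_j\ge c_0\sum_{\nu\notin G_j}g_\nu$ then holds at all vertices, and hence on $P$. Since $\psi=L_j$ on $P_j$, this gives (b).

In (c), some $b_i$ is fractional and $\lambda_\nu=0$. Raise all the $d_i$ to their upper bounds, and then raise $\lambda_\nu$.

In (d), the projection of $u$ to the polytope of Step 3 is $b_0u_1+(1-b_0)u_2$, where $u_1\in P'$ and $u_2$ lies on the segment joining the apexes. Since $\chi(u_2)\le-\theta$, we have $b_0>0$ and $\chi(u_1)>j+1-\theta$. It suffices to count the pairs outside $G_j$ with $\pi_Y(\mathcal A)>0$ at $u_1$.

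If $j=-1$, at least half of all pairs qualify. If $j\ge0$, then the inputs at $u_1$ differ from $b^{(j)}$. By Lemma 2 and the choice of tuples, at least a fraction $1-\epsilon$ of the $\pi_Y$ give positive mass to a word other than their word over $E_j$. Exactly a quarter of the sets $\mathcal A$ contain the former word and omit the latter. ∎

**From polytopes to SVMs.** We use two kinds of data points. A small *core* represents a polytope. Every other point is a *gate*, and leaving a gate out of the working set penalizes one affine function.

Let $Z$ be a polytope of positive dimension described by $r$ inequalities. We may assume that $r$ is even. Let $\phi$ be affine, and let $g_l$, for $l$ in a finite set $\Gamma$, be affine and nonnegative on $Z$. For $W\subseteq\Gamma$ define

$$\Phi_W=\phi-\tfrac12\sum_{l\notin W}g_l^2,\qquad v(W)=\max_Z\Phi_W,\qquad U_W=\operatorname*{arg\,max}_Z\Phi_W.$$

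The function $v$ is nondecreasing under inclusion.

**Lemma 4.** *There is a problem (1) with the RBF kernel and all labels $+1$, whose data are $n$ distinct points in $\mathbb R^{n-1}$, indexed by $\Gamma$ and by a core $O$ of size $r+3$, with the following properties.*

*(i) If $O\not\subseteq T$, then $\mathrm{SV}(T)$ contains at most $r+4$ gates.*

*(ii) For $W\subseteq\Gamma$ we have $\mathrm{SV}(O\cup W)=O\cup W'$, where $W'\subseteq W$ and $v(W')=v(W)$.*

*(iii) If $l\in W$ and $g_l>0$ on $U_W$, then $l\in W'$.*

*(iv) If $\Phi_W\le v(W)-c\,g_l$ on a neighborhood of $U_W$ in $Z$ for some $c>0$, then $l\notin W'$.*

*Proof.* We choose parameters $\kappa,\Lambda,\zeta,\eta,\gamma$ in this order. There are finitely many working sets, so each choice can be made for all of them at once.

*Step 1: a quadratic program with sign constraints.* Using the slacks as coordinates, write $Z=\{z\in\mathbb R^r:z\ge0,\ Az=a\}$. Consider the strictly convex quadratic

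$$\mathcal F(z,\beta)=\frac\Lambda2\|Az-a\|^2+\frac{\|z\|^2}{2\Lambda}-\phi(z)+\sum_{l\in\Gamma}\Big[\tfrac12\big(\beta_l-g_l(z)\big)^2+\kappa\beta_l\Big].$$

Let $(z^W,\beta^W)$ minimize it over $z,\beta\ge0$ with $\beta_l=0$ outside $W$. For $l\in W$ we have $\beta_l^W=\max(g_l(z^W)-\kappa,0)$.

The function $\mathrm{hub}(g)=\min_{\beta\ge0}[\frac12(\beta-g)^2+\kappa\beta]$ vanishes at 0 and is $\kappa$-Lipschitz on $[0,\infty)$. Put

$$\Phi_W^\kappa=\Phi_W-\sum_{l\in W}\mathrm{hub}(g_l).$$

Let $z$ maximize $\Phi_W^\kappa$ on $Z$, and let $\bar z$ be the nearest point of $U_W$. As $\kappa\to0$, compactness gives $\|z-\bar z\|\to0$, uniformly over the maximizers. The inequality $\Phi_W^\kappa(z)\ge\Phi_W^\kappa(\bar z)$ then gives

$$v(W)-\Phi_W(z)\le O(\kappa)\,\|z-\bar z\|=o(\kappa).$$

For small $\kappa$ it follows that

$$g_l(z)>\kappa\ \text{ under the hypothesis of (iii)},\qquad g_l(z)<\kappa\ \text{ under that of (iv)}. \tag{3}$$

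Let $\epsilon_1>0$ be less than half of every nonzero difference between values of $v$. Fix $\kappa$ so that (3) holds and $|\max_Z\Phi_W^\kappa-v(W)|<\epsilon_1$.

Since $Z$ is bounded, $\|Az\|\ge c'\|z\|$ for all $z\ge0$ and some $c'>0$. So as $\Lambda\to\infty$, the points $z^W$ stay bounded, their limit points maximize $\Phi_W^\kappa$ on $Z$, and the minimum of $\mathcal F$ tends to $-\max_Z\Phi_W^\kappa$. Fix $\Lambda$ so that (3) holds at $z^W$ and

$$|\mathcal F(z^W,\beta^W)+v(W)|<\epsilon_1. \tag{4}$$

*Step 2: the data.* Let $O=\{1,\dots,r+3\}$, and call its last three points *anchors*. Define $C$ by $(r+3)C=1+C/20$. Choose unit vectors $\omega_i\in\mathbb R^2$ as follows:

- $\omega_i=((-1)^i,0)$ for $i\le r$;
- $(1,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$ for the anchors;
- distinct vectors with second coordinate at least $0.95$ for the gates.

The core vectors sum to zero.

On the hyperplane $\mathbf 1^T\alpha=1$, put $z_i=(C-\alpha_i)/\zeta$ for $i\le r$ and $\beta_l=\alpha_l/\zeta$ for $l\in\Gamma$. Up to a constant, $2\mathcal F$ is the squared norm of an invertible affine function of $(z,\beta)\in\mathbb R^{n-3}$. An affine function on this hyperplane is the restriction of a linear one. Hence there are vectors $\xi_i\in\mathbb R^{n-3}$ such that, on the hyperplane,

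$$\Big\|\sum_i\alpha_i\xi_i\Big\|^2=2\mathcal F(z,\beta)+\text{const}.$$

The data points are the unit vectors

$$\mathbf x_i=\Big(\sqrt{1-\eta^2\|\xi_i\|^2}\;\omega_i,\ \eta\xi_i\Big).$$

They are distinct for small $\eta>0$: if $\omega_i=\omega_j$ with $i\ne j$, then moving weight from $i$ to $j$ changes $z$, so $\xi_i\ne\xi_j$.

Take $K(\mathbf x,\mathbf x')=\exp(-\gamma\|\mathbf x-\mathbf x'\|^2)$ and write $w=\sum_i\alpha_i\mathbf x_i$. Uniformly in $\eta$ and in feasible $\alpha$,

$$\nabla_if-\nabla_jf=2\gamma\langle\mathbf x_i-\mathbf x_j,w\rangle+O(\gamma^2). \tag{5}$$

Also $f\to\frac12(\mathbf 1^T\alpha)^2-\mathbf 1^T\alpha$ uniformly as $\gamma\to0$. So the solution on any working set with at least $r+3$ points satisfies $\mathbf 1^T\alpha\to1$.

*Step 3: working sets that miss a core point.* For any fixed $\zeta$, we show that (i) holds once $\eta$ and $\gamma$ are both small. Otherwise it fails for one set $T$ along a sequence $(\eta,\gamma)\to(0,0)$. Eventually at most $r+2$ variables equal $C$, so at least three gates lie strictly between their bounds. Pass to a subsequence on which these three gates are fixed and the solutions converge to some $\alpha$.

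Put $\bar w=\sum_i\alpha_i\omega_i$. By (5), $\langle\omega_l,\bar w\rangle$ has the same value at three distinct points of a circle, so $\bar w=0$. On the other hand, $d=\sum_{i\in O}(C-\alpha_i)$ is at least $C$, and the gates have total weight $d-C/20$. The second coordinate of $\bar w$ is therefore at least

$$0.95\,(d-C/20)-0.87\,d>0,$$

a contradiction.

*Step 4: the working set $O\cup W$.* Fix $\zeta$ and $\eta$, and let $\gamma\to0$. By (5), any limit point of the solutions satisfies $\langle\mathbf x_i-\mathbf x_j,w\rangle\le0$ for all $i,j\in O\cup W$ with $\alpha_i>0$ and $\alpha_j<C$. These are the optimality conditions for minimizing

$$\|w\|^2=\|\hat w\|^2+2\eta^2\mathcal F(z,\beta)+\text{const} \tag{6}$$

subject to $\mathbf 1^T\alpha=1$, $0\le\alpha\le C$, and support in $O\cup W$. Here $\hat w$ denotes the first two coordinates of $w$.

Every feasible point has $z,\beta\ge0$. Set $(z,\beta)=(z^W,\beta^W)$, and determine the three anchor weights from the equations $\mathbf 1^T\alpha=1$ and $\hat w=0$. At $\eta=0$ this system is nonsingular, and each anchor weight tends to $59C/60$ as $\zeta\to0$. So for small $\zeta$, and then small $\eta$, this point is feasible, all core weights are positive, and the anchor weights are below $C$. It minimizes both terms of (6), and it is the unique minimizer.

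For small $\gamma$, therefore, the core and all gates with $\beta_l^W>0$ are support vectors. With (3), this gives (iii). It also shows that $\mathcal F$ has the same minimum for $W'$ as for $W$, so (4) gives (ii).

Finally, let $l\in W$ satisfy the hypothesis of (iv). At the minimizer of (6), differentiate along the direction that moves weight from an anchor $i$ to $l$. This gives

$$\langle\mathbf x_l-\mathbf x_i,w\rangle=\eta^2\big(\kappa-g_l(z^W)\big)/\zeta>0.$$

For small $\gamma$ the anchor lies strictly between its bounds, so $\nabla_if=0$. By (5), $\nabla_lf>0$, and hence $\alpha_l=0$. ∎

**Coupling the counters.** Fix $\varepsilon\in(0,1)$ and $\mu\ge0$, and put $\epsilon=\varepsilon/4$. Choose an integer $h$ so large that

$$q:=(\mu+2)(h+1)+1\qquad\text{satisfies}\qquad \frac hq\ge\frac{1-\epsilon}{\mu+2}.$$

Apply Lemma 3 with $\theta=1/(4q)$, and couple $q$ copies of the counter to a clock $p$:

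$$Z=\{(p,u_0,\dots,u_{q-1}):\ u_i\in P,\ \chi(u_i)=(p-i)/q\}.$$

This polytope is described by $r=O_{\varepsilon,\mu}(m)$ inequalities.

Given $n\ge r+3+qN$, divide $n-r-3$ gates into $qN$ *bundles*, one for each pair $(i,\nu)$. Give each bundle at least $L=\lfloor(n-r-3)/(qN)\rfloor$ gates. For a large number $M$, assign the function $\sqrt M\,g_\nu(u_i)$ to every gate of bundle $(i,\nu)$, and put

$$\phi=p-\frac1M\sum_i\psi(u_i).$$

Let $\rho(W)$ be the largest value of $p$ over the points of $Z$ at which the functions of all gates outside $W$ vanish. By Lemma 3(a), $\rho(\emptyset)\ge-\frac14$ and $\rho(\Gamma)\ge q2^m-\frac14$.

We have $v(W)\ge\rho(W)-O(1/M)$, so the penalty on $U_W$ stays bounded as $M\to\infty$. Hence all gate functions outside $W$, without the factor $\sqrt M$, vanish at limit points of maximizers. Since also $v(W)\le p+O(1/M)$ on $U_W$, both $v(W)$ and the values of $p$ on $U_W$ tend to $\rho(W)$. Fix $M$ so that for all $W$,

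$$|v(W)-\rho(W)|<\tfrac18,\qquad|p-v(W)|<\tfrac18\ \text{ on }U_W. \tag{7}$$

Lemma 4 now defines our SVM. Call a set of points *complete* if it contains the core. For a complete set $T$, write $v(T)=v(T\cap\Gamma)$. By (7) and Lemma 4(ii),

$$v(T)>-\tfrac12,\qquad v(\mathrm{SV}(T))=v(T),\qquad v(S^*)>q2^m-\tfrac12. \tag{8}$$

An *event* is an integer $e=qj+i$ with $0\le i<q$ and $0\le j\le2^m$. It marks the clock time at which counter $i$ leaves the value $j-1$. Indeed,

$$\chi(u_i)\in I_{j-1}\iff e-q+\tfrac14\le p\le e-\tfrac14. \tag{9}$$

Let $H_e$ be the set of gates in the bundles $(i,\nu)$ with $\nu\in G_{j-1}$. Let $B_e$ be the set of all other gates of counter $i$. Note that $H_e=\emptyset$ for $e<q$. Put $D=(1-\epsilon)NL/4$.

**Lemma 5.** *Let $T$ be complete and let $e$ be an event.*

*(A) If $|T\cap B_e|<D$, then $v(T)<e$.*

*(B) If $e-q+\frac12\le v(T)\le e-\frac12$, then $T\cap H_e\subseteq\mathrm{SV}(T)$. If in addition $H_e\subseteq T$, then $\mathrm{SV}(T)\cap B_e=\emptyset$.*

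*Proof.* Write $W=T\cap\Gamma$ and $e=qj+i$. By Lemma 3(d), at any point with $p>e-\frac14$, at least $D$ gates of $B_e$ have a positive function. In case (A) they cannot all be in $W$. So $\rho(W)\le e-\frac14$, and (7) gives the claim.

In case (B), by (7) the inequalities on the right of (9) hold on a neighborhood of $U_W$. Take a maximizer and an index $\nu\in G_{j-1}$, and suppose that $g_\nu(u_i)=0$. By Lemma 3(a), $u_i$ lies in none of the sets $P_{j'}$. Move $u_i$ a small step toward the point given by Lemma 3(c). The gain in $\phi$ is linear in the step, and the added penalty is at most quadratic. This contradicts maximality. So $g_\nu(u_i)>0$ on $U_W$, and Lemma 4(iii) gives the first claim.

Now let $H_e\subseteq T$. At any point of the same neighborhood, replace $u_i$ by a point of $P_{j-1}$ with the same position. This removes all penalties of counter $i$. By Lemma 3(b), it raises $\Phi_W$ by at least $(c_0/M)\sum_{\nu\notin G_{j-1}}g_\nu(u_i)$. The new value is at most $v(W)$, so Lemma 4(iv) applies to every gate of $B_e$. ∎

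Part (A) limits how far one subproblem can move the clock, and part (B) resets the counters that it has passed. Together they give the lower bound.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $\mu\ge0$ there is a constant $c>0$ with the following property. For every $k$ and every $n\ge k/c$, there is a problem (1) with $n$ points and positive definite $Q$ on which Algorithm 1 takes at least $2^{cn/k}$ rounds, for every sequence of partitions into at most $k$ clusters of size at most*

$$s=\frac{(1-\varepsilon)\,n}{4\mu+8}.$$

*The problem can be realized with the RBF kernel in $\mathbb R^{n-1}$ and all labels $+1$. It can also be realized in $\mathbb R^n$ with any prescribed labels, using either of the kernels $\mathbf x^T\mathbf x'$ and $(\mathbf x^T\mathbf x')^3$.*

*Proof.* Use the construction above, where $m$ is the largest power of two not exceeding $2cn/k$. Both $r$ and $qN$ are $O_{\varepsilon,\mu}(m)$. So for small $c$,

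$$r+3+qN\le\epsilon n,\qquad h(\mu+2)k(r+4)<\frac{\epsilon n}{4\mu+8}.$$

Then $qNL\ge(1-\epsilon)n$, and

$$hD\ge\frac{(1-\epsilon)^3n}{4\mu+8}>s+h(\mu+2)k(r+4). \tag{10}$$

*The start of the run.* Fix any run. Since $S^*$ is complete, there is a first round that has a complete working set. Renumber the rounds so that this is round 1. By Lemma 4(ii), $S_1$ is complete, and so is every working set in all later rounds.

Let $J$ be the set of gates that are support vectors of incomplete leaves in rounds $-\mu,\dots,1$. By Lemma 4(i), $|J|\le(\mu+2)k(r+4)$. So (10) gives

$$s/h+|J|<D. \tag{11}$$

Say that a set $T$ is *locked at $e$* if $T\cap B_e\subseteq J$.

For $t\ge1$, let $a_t$ be the integer with $a_t-\frac12\le v(S_t)<a_t+\frac12$. Put $a_t=0$ for $t\le0$. By (8) and the monotonicity of $v$, every complete working set $T$ of round $t$ satisfies

$$a_{t-1}-\tfrac12\le v(T)<a_t+\tfrac12. \tag{12}$$

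In particular, $a_t$ is nondecreasing. We prove by induction on $t\ge1$ that

$$a_t\le a_{t-1}+h+1\qquad\text{whenever }a_{t-1}<q2^m. \tag{13}$$

Write $a=a_{t-1}$.

*The next $h+1$ events are locked.* Fix $e\in\{a+1,\dots,a+h+1\}$. The induction hypothesis gives

$$a_{t-\mu-2}\ge a-(\mu+1)(h+1)\ge e-q+1. \tag{14}$$

By (12) and (14), Lemma 5(B) applies at $e$ to every complete working set in rounds $t-\mu-1,\dots,t-1$.

We claim that $H_e\subseteq S_\tau$ for each of these rounds $\tau$. If $t-\mu-1\le1$, then $a_{t-\mu-2}=0$, so (14) gives $e<q$ and $H_e$ is empty. Otherwise all working sets of these rounds are complete. Each gate of $H_e$ lies in some cluster, and Lemma 5(B) keeps it at every node from that leaf to the root. This proves the claim.

Consequently, every leaf in rounds $t-\mu,\dots,t-1$ has $H_e$ in its working set. Its support vector set is locked at $e$: by Lemma 5(B) if the leaf is complete, and by the definition of $J$ if it is not. The set $S_{t-1}$ is also locked at $e$. For $t\ge2$ this follows from Lemma 5(B) at the root, whose working set contains $S_{t-1}\supseteq H_e$. For $t=1$, all gates of $S_0$ lie in $J$. We conclude that $F_t$ contains $H_e$ and is locked at $e$.

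*Round $t$ cannot pass all of them.* Consider a complete leaf $T=F_t\cup V_c$. The events $a+1,\dots,a+h$ belong to different counters, so one of them has $|V_c\cap B_e|\le s/h$. By (11) and Lemma 5(A), $v(T)<a+h$.

Together with (12), this shows that Lemma 5(B) applies to $T$ at $e=a+h+1$. So $\mathrm{SV}(T)$ is locked at this event. The support vector set of an incomplete leaf is locked there as well, by the definition of $J$. Hence $\bar S_t$, and its subset $S_t$, are locked at $a+h+1$. Since $|J|<D$, Lemma 5(A) gives $v(S_t)<a+h+1$. This proves (13).

By (8), the run can stop only when $a_t\ge q2^m$. By (13), this takes at least

$$\frac{q2^m}{h+1}>2^m\ge2^{cn/k}$$

rounds.

*Other kernels.* A run depends on the data only through $Q$ and $C$. Our $Q$ is an RBF kernel matrix, and so is its entrywise cube root. Write either matrix as the Gram matrix of vectors $\mathbf v_i\in\mathbb R^n$, and use the points $y_i\mathbf v_i$ with labels $y_i$. The linear kernel in the first case, and the cubic kernel in the second, reproduce $Q$. ∎

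**The critical memory.** Fix $k$ and consider balanced partitions. If $\mu\le\lceil k/4\rceil-3$, then $k\ge4\mu+9$. Theorem 2 then applies for large $n$ with $\varepsilon=1/(2k)$, and gives $2^{\Omega(n)}$ rounds. If $\mu\ge\lceil k/4\rceil$, then Theorem 1 applies. So the least memory for which every positive definite problem admits a run of polynomial length lies between $\lceil k/4\rceil-2$ and $\lceil k/4\rceil$.

## 5 Conclusions

We have shown a limit on what the choice of clusters can do for DC-SVM. With a fixed number of at least nine balanced clusters, no partition rule makes repeated divide and refine steps without extra memory an exact solver with polynomially many rounds on all problems. Keeping old support vectors moves this threshold to $4\mu+O(1)$ clusters, and the constant 4 is exact.

The lower bound concerns exact termination. Its instances have real-valued, high-dimensional and very ill-conditioned data, and we have not bounded their bit length. It does not conflict with the error bounds or the experiments of Hsieh et al. (2013). For the iteration without memory, the cases $5\le k\le8$ remain open.

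## References

- N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 38, 1992.
- N. Amenta and G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.*, 223, 1999.
- E. Bach, Y. Disser, S. Huiberts and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.
- M. Bellare, O. Goldreich and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27, 1998.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.
- J. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608, 2017.
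- J. Feldman, M. Wainwright and D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 51, 2005.
- O. Friedmann, T. Hansen and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *STOC*, 2011.
- B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3, 2012.
- H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic and V. Vapnik. Parallel support vector machines: the Cascade SVM. *NIPS*, 2004.
- C.-J. Hsieh, S. Si and I. S. Dhillon. A divide-and-conquer solver for kernel support vector machines. arXiv:1311.0914, 2013.
- D. Hush, P. Kelly, C. Scovel and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *JMLR*, 7, 2006.
- S. S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Comput.*, 15, 2003.
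- V. Klee and G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- Y. Lu, V. Roychowdhury and L. Vandenberghe. Distributed parallel support vector machines in strongly connected networks. *IEEE Trans. Neural Netw.*, 19, 2008.
- M. Plotkin. Binary codes with specified minimum distance. *IRE Trans. Inf. Theory*, 6, 1960.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 42, 1996.
- P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *JMLR*, 15, 2014.
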